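# A SHORT PROOF OF GILBERT'S THEOREM ON THE LONGITUDINAL SEARCH IN REDUCED SECANT METHODS

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Gilbert (1987) keeps the matrices of a reduced secant method positive definite by enforcing Wolfe's conditions along a piecewise linear path. His main theorem assumes smooth data, a bounded continuous tangent basis, a convex penalty term and continuous rules for the trial step-sizes. It states that the search terminates, unless the penalty function tends to $-\infty$ or the corners of the path converge to the boundary of the domain.

This paper gives a short, self-contained proof of the whole theorem. One trial index is fixed at the limit of the corners, and continuity shows that the corresponding trial is acceptable at all nearby corners.

**Abbreviated title.** Termination of the longitudinal search.

**Key words.** Constrained Optimization, Finite Termination, Piecewise Line Search, Reduced Secant Method, Wolfe's Conditions.

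**Subject classification AMS:** 65K05, 90C30, 90C53.

## 1. Introduction

Let $\omega$ be an open set of $\mathbb{R}^n$, and let $f:\omega\to\mathbb{R}$ and $c:\omega\to\mathbb{R}^m$ be smooth, with $m<n$. Reduced secant methods for the problem

$$\min\{f(x): x\in\omega,\ c(x)=0\}, \tag{1.1}$$

such as that of Coleman and Conn (1982), update a matrix $H_k$ of order $n-m$. The BFGS formula preserves its positive definiteness when

$$\gamma_k^T\delta_k>0, \tag{1.2}$$

where $\delta_k$ is the reduced step and $\gamma_k$ the variation of the reduced gradient over that step.

Without constraints, (1.2) follows from the conditions of Wolfe (1969), which can be met by the algorithm of Lemaréchal (1981). With constraints, (1.2) may fail on the whole tangent half-line. Gilbert (1987) therefore turns the search into a new tangent direction whenever it finds a step-size that is too small. His Theorem 3.3 says that this *longitudinal search* succeeds, apart from the two situations named in the foreword. That theorem carries the stated main objective of his paper, and it is the one we prove, with the same algorithm, the same conclusion and no additional hypothesis. We do not return to his analysis of the outer iteration, which takes the success of the search as an assumption.

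Let us recall how the theorem was obtained. If the path has infinitely many corners and the penalty function is bounded below on them, the corners converge. The difficulty is to exclude a limit in $\omega$. Gilbert does this in three stages:

(a) a lemma on the interpolation rule shows that the last rejected trial steps tend to zero;

(b) this is used to show that the sufficient decrease inequality becomes an equality at the limit;

(c) a doubly indexed family of rejected points is built by induction, and two successive limits, together with (b), give a contradictory bound on a directional derivative.

One could instead adapt the usual analyses of the rule of Armijo (1966). These pass to the limit in the last rejected trial (Bertsekas (1999), Proposition 1.2.1), or bound the step-size uniformly on compact sets (see Truong and Nguyen (2018)). In the present setting, they need a first order expansion of the nonsmooth penalty function that is uniform in the base point. They also need a comparison between consecutive trials, as in (a).

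The proof below uses none of these devices. We measure the decrease from the current corner, so that strict decrease is an open condition on the pair (point, step-size), whatever the history of the search. A single trial index, chosen at the limit point, then bounds the steps from below. No rejected point is examined.

Several ingredients are not ours. The convergence of the corners, the descent property of the tangent directions and the iterated trial steps (3.5) all occur in Gilbert (1987), the last in stage (c). Carrying a successful step from an accumulation point to its neighbors is a classical idea, found in the convergence theory of Polak (1971). Our contribution is the observation that, once the decrease is measured from the current corner, this idea replaces (a), (b) and (c) together. Gilbert's paper was published as Gilbert (1991), and the technique was developed in Gilbert (1997) and Armand and Gilbert (2000). We have not been able to consult the proofs in these three articles, so our comparison is with the 1987 proof and the standard arguments just described.

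*Section 2* lists the hypotheses. *Section 3* contains the algorithm, the theorem and its proof.

## 2. Hypotheses and notations

The functions $f$ and $c$ are continuously differentiable on the open set $\omega$, and $A(y)$ is the Jacobian matrix of $c$ at $y$. For each $y$ in $\omega$, we are given an injective $n\times(n-m)$ matrix $Z(y)^-$ such that

$$A(y)Z(y)^-=0. \tag{2.1}$$

The map $y\mapsto Z(y)^-$ is continuous and bounded on $\omega$. The *reduced gradient* and the *penalty function* are

$$g(y):=(Z(y)^-)^T\nabla f(y),\qquad \theta(y):=f(y)+\varphi(c(y)),$$

where $\varphi$ is real-valued, convex and continuous on a neighborhood of $c(\omega)$. Both $g$ and $\theta$ are continuous.

The trial steps come from two *continuous* functions: an extrapolation function $E:\omega\to\,]0,\infty[$ and an interpolation function $J:\omega\times\,]0,\infty[\,\to\,]0,\infty[$. Writing $J_y^p$ for the $p$-th iterate of $J(y,\cdot)$, with $J_y^0$ the identity, we assume that for all $y$ in $\omega$ and $h>0$,

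$$J(y,h)<h\qquad\text{and}\qquad J_y^p(h)\to0\ \text{ as }p\to\infty. \tag{2.2}$$

Finally, two constants $0<\alpha_1<\alpha_2<1$ are fixed. All these hypotheses are among those of Gilbert (1987); see his Section 2, his conditions (3.17)-(3.21) and his Theorem 3.3.

## 3. The longitudinal displacement

Let $y_k$ be a point of $\omega$ with $g(y_k)\ne0$, and let $H_k$ be a symmetric positive definite matrix of order $n-m$. The outer index $k$ is fixed throughout. Set

$$v:=-H_k\,g(y_k),\qquad \sigma:=-g(y_k)^Tv>0,\qquad d(y):=Z(y)^-v.$$

The field of directions $d$ is continuous and bounded on $\omega$. The search looks for a point $z$ in $\omega$, reached with a total step-size $\tau>0$, that satisfies the generalized Wolfe conditions

$$\theta(z)\le\theta(y_k)-\alpha_1\sigma\tau, \tag{3.1}$$

$$g(z)^Tv\ge-\alpha_2\sigma. \tag{3.2}$$

With $\gamma_k:=g(z)-g(y_k)$ and $\delta_k:=\tau v$, condition (3.2) gives $\gamma_k^T\delta_k\ge(1-\alpha_2)\sigma\tau>0$, which is (1.2).

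**Longitudinal search algorithm:** (3.3)

1. set $l:=0$, $y^0:=y_k$, $\tau^0:=0$; choose $h>0$
2. repeat:
   - 2.1. set $z:=y^l+h\,d(y^l)$ and $\tau:=\tau^l+h$
   - 2.2. if $z\notin\omega$ or (3.1) fails, *reject* the trial and set $h:=J(y^l,h)$
   - 2.3. else if (3.2) holds, stop with $x_{k+1}:=z$, $\tau_k:=\tau$, $l_k:=l$
   - 2.4. else set $l:=l+1$, $y^l:=z$, $\tau^l:=\tau$, $h:=E(y^l)$

This is Gilbert's algorithm (3.22), written in terms of the increment $h=\tau-\tau^l$. In his notation, $t_k=d(y_k)\neq0$, $Z(y_k)t_k=v$, $\nabla f(y_k)^Tt_k=-\sigma$ and $y_k^l(\tau)=z$, so (3.1) and (3.2) are his (3.15) and (3.16). We call the points $y^l$ the *corners*.

The proof uses two objects. The first is the set of pairs giving strict decrease:

$$W:=\{(y,h)\in\omega\times\,]0,\infty[\ :\ y+h\,d(y)\in\omega,\ \ \theta(y+h\,d(y))<\theta(y)-\alpha_1\sigma h\}. \tag{3.4}$$

It is *open*, since $\omega$ is open and $d$ and $\theta$ are continuous. The second is the family of functions

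$$h_p(y):=J_y^p(E(y)),\qquad p\ge0. \tag{3.5}$$

Each $h_p$ is positive and, as a composition of continuous functions, continuous on $\omega$. By (2.2), $h_p(y)$ decreases to zero as $p\to\infty$, for each fixed $y$. At a corner $y^l$ with $l\ge1$, the algorithm tries $h_0(y^l),h_1(y^l),\dots$ in this order, until one is not rejected.

**Lemma 3.1.** *If $y\in\omega$ and $g(y)^Tv\le-\alpha_2\sigma$, then $(y,h)\in W$ for all sufficiently small $h>0$.*

**Proof.** Let $a:=c(y)$, and let $M$ be the maximum of $\varphi-\varphi(a)$ on a small closed ball with center $a$ and radius $r>0$. By convexity, $\varphi(a+u)\le\varphi(a)+M\|u\|/r$ for $\|u\|\le r$. For small $h$, the point $y+h\,d(y)$ is in $\omega$, and $c(y+h\,d(y))=a+o(h)$ by (2.1). Since $\nabla f(y)^Td(y)=g(y)^Tv$, we get

$$\theta(y+h\,d(y))\le\theta(y)+h\,g(y)^Tv+o(h)\le\theta(y)-\alpha_2\sigma h+o(h).$$

The result follows from $\alpha_2\sigma>\alpha_1\sigma$. □

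**Theorem 3.2** (Gilbert (1987), Theorem 3.3). *Assume the hypotheses of Section 2. Let $y_k\in\omega$ satisfy $g(y_k)\ne0$, and let $H_k$ be symmetric positive definite. Then, for any first trial $h>0$, algorithm (3.3) behaves in one of two ways:*

*(i) it stops after finitely many trials, with a point $z=x_{k+1}$ in $\omega$ and a step-size $\tau=\tau_k$ satisfying (3.1) and (3.2);*

*(ii) it generates infinitely many corners $y^l$ in $\omega$, and either $\theta(y^l)\to-\infty$ or $(y^l)$ converges to a boundary point of $\omega$.*

**Proof.** Every corner lies in $\omega$ and satisfies

$$\theta(y^l)\le\theta(y_k)-\alpha_1\sigma\tau^l,\qquad g(y^l)^Tv<-\alpha_2\sigma. \tag{3.6}$$

This holds by construction for $l\ge1$, and because $\alpha_2<1$ for $l=0$. Adding the first inequality to the one in (3.4) gives (3.1). Hence

$$\text{a trial }h\text{ with }(y^l,h)\in W\text{ is not rejected.} \tag{3.7}$$

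By Lemma 3.1 and (2.2), only finitely many trials are therefore rejected at each corner. So either (i) holds or there are infinitely many corners.

Suppose that there are infinitely many corners and that $\theta(y^l)$ does not tend to $-\infty$. By (3.6), the increasing sequence $(\tau^l)$ is bounded, so that

$$\sum_{l\ge0}(\tau^{l+1}-\tau^l)<\infty. \tag{3.8}$$

As $y^{l+1}-y^l=(\tau^{l+1}-\tau^l)\,d(y^l)$ and $d$ is bounded, $(y^l)$ converges to a point $\bar y$ in the closure of $\omega$.

Assume that $\bar y\in\omega$. Then $g(\bar y)^Tv\le-\alpha_2\sigma$ by (3.6), and Lemma 3.1 lets us fix an index $p$ with $(\bar y,h_p(\bar y))\in W$. Since $W$ is open and $h_p$ is continuous, $(y^l,h_p(y^l))\in W$ for all large $l$. By (3.7), the search from such a corner goes no further than the trial of index $p$. Thus

$$\tau^{l+1}-\tau^l\ \ge\ h_p(y^l)\ \longrightarrow\ h_p(\bar y)>0,$$

which contradicts (3.8). So $\bar y$ is on the boundary of $\omega$. □

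**Remark.** The boundedness of $Z(\cdot)^-$ served only to make $(y^l)$ converge. Without it, the last paragraph of the proof still applies to any subsequence converging in $\omega$. The theorem then holds with the last alternative replaced by "$(y^l)$ has no accumulation point in $\omega$". In particular, under the other hypotheses, the search terminates whenever $\{y\in\omega:\theta(y)\le\theta(y_k)\}$ is compact.

## 4. Conclusion

Under the hypotheses of Section 2, Gilbert's theorem comes down to the incompatibility of two facts. If the penalty function does not tend to $-\infty$ along an endless search, the steps are summable. Near a limit of the corners inside $\omega$, one fixed trial is always acceptable, so the steps stay away from zero.

Differentiability and the convexity of $\varphi$ enter only through Lemma 3.1. This is a statement at a single point, which is already needed to show that the backtracking at each corner ends. Everything else follows from continuity and the boundedness of the tangent basis.
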